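# A Short Correctness Proof for the Balanced Network Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fremuth-Paeger and Jungnickel proved that their version of the Kocay/Stone search, applied to a finite balanced network with integral residual capacities, finds a valid path to every strictly reachable node and the base of every blossom. We give a short, self-contained proof of both assertions for the same procedure, with blossoms defined by means of bicursal arcs. The proof uses no auxiliary networks and no structure theory of blossoms, and the existence of bases is one of its conclusions. It applies to every order of scanning the arcs.

**Keywords:** balanced flow networks; skew-symmetric graphs; valid paths; blossoms; balanced network search

## 1. INTRODUCTION

Augmenting a capacitated matching amounts to finding a valid path in a balanced network. The **balanced network search** (BNS) of Kocay and Stone [10] does this by shrinking blossoms in the manner of Edmonds [3]. Fremuth-Paeger and Jungnickel gave an almost linear version and proved it correct [5, Theorem 17.1].

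Their induction hypothesis says that the data structures describe the true blossoms of the subnetwork investigated so far. One must therefore know how reachability, blossoms and bases respond to each new pair of arcs, including pairs which the algorithm ignores. This knowledge comes from the theory of layered auxiliary networks in [4]. Statements 10.2–10.9, 11.2 and 11.4 of that paper are invoked for the search and the path expansion.

We replace this theory by two observations.

- A shrinking step joins one stored path to the complement of another. The two stored paths can meet only in pairs $\{b,b'\}$ in which $b'$ has no label yet. This makes the new path simple and valid (Lemma 4.1).
- After the search has stopped, consider the first arc of a valid path which reaches an unlabeled node or is the complement of an arc of the search tree. This arc has capacity one, and the path has already used its complement. So there is no such arc (Lemma 5.2).

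The second observation shows that no node is missed, that no blossom is split, and that every blossom has a base. None of these facts is needed while the search is running.

The ingredients have a history. Recursive path labels, verified by induction, go back to Gabow [6]. Search forests with invariants of this kind appear in [2] for alternating trails and in [9] for linear matroid parity. The second observation is a form of the barrier argument of Tutte [11]; see also [8, Theorem 2.1]. Goldberg and Karzanov [7] solve the reachability problem by a different procedure, which contracts parts of the graph and lifts paths back. The unique entry into a bicursal component also goes back to Tutte, and a recent direct proof for bidirected graphs is given in [1, Lemma 3.1]. Our contribution is the shorter route to the whole theorem, which needs neither a contraction lemma nor a separate proof of unique entry. No result of these papers is used below.

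## 2. BALANCED NETWORKS AND BLOSSOMS

A **balanced network** $N$ is a finite digraph with a source $s$ and with fixed-point-free involutions $v\mapsto v'$ on the nodes and $a\mapsto a'$ on the arcs. We write $a=uv$ if $a$ has tail $a^-=u$ and head $v$; parallel arcs are allowed. The **complement** of $a=uv$ is an arc $a'=v'u'$. The residual capacities $rescap(a)=rescap(a')$ are positive integers. Arcs of residual capacity zero are omitted, since the search never reads them. An arc $a=uv$ may have a **reverse** $\bar a$, about which we only use that it runs from $v$ to $u$.

Paths are directed, and a path is **simple** if it repeats no node. The complement $P'$ of an $xy$-path $P$ is the $y'x'$-path formed by the complementary arcs. A path is **valid** if it contains no pair $a,a'$ with $rescap(a)=1$. A node $v$ is **strictly reachable** if there is a valid $sv$-path. An arc $a$ is **accessible** if it lies on a valid path starting at $s$, and **bicursal** if both $a$ and $a'$ are accessible.

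On the strictly reachable nodes and their complements, take the smallest equivalence relation which relates $v$ to $v'$ and relates the two ends of every bicursal arc. Its classes are the **blossoms**. A node $b$ of a blossom $B$ is its **base** if every accessible arc entering $B$ has head $b$, and $b=s$ in case $s\in B$. A blossom has at most one base, because some valid path from $s$ reaches it.

The paper [5] relies on [4] for its definitions. Ours are phrased in Tutte's language of bicursal arcs and have not been compared word for word with [4]. One convention on which [5] appears to differ is treated in Remark 5.3.

## 3. THE BNS ALGORITHM

A node $v$ is **labeled** if $d[v]<\infty$. The disjoint set union structure of the search partitions the labeled nodes and their complements into sets closed under complementation. We call these sets **cells**, since we do not yet know that they are blossoms. Each cell has a labeled **leader**, and $BASE(v)$ is the leader of the cell containing $v$.

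Procedure 1 is Procedure 7 of [5] with the data structures suppressed. There, a queue of labeled nodes determines the order of the scans, while here any order is allowed. We read the final merging loop of the original as doing nothing when there is nothing to merge.

**Procedure 1. The Balanced Network Search**

```
procedure BNS;
  d[s] := 0;  d[v] := ∞ for all v ≠ s;  no prop or petal is assigned;
  create the cell {s, s'} with leader s;
  while some arc a = uv with u labeled is unscanned do
    declare a scanned;
    if neither v nor v' is labeled then               (growth step)
      prop[v] := a;  d[v] := d[u] + 1;
      create the cell {v, v'} with leader v
    else if v' is labeled and prop[u] ≠ ā and prop[u'] ≠ a' then
      Shrink(a)
    fi
  od;

procedure Shrink(a), where a = uw' and hence a' = wu';
  procedure Mark(c, e);
    S := S ∪ {c};
    if d[c'] = ∞ then
      petal[c'] := e;  d[c'] := d[u] + d[w] + 1 − d[c]
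    fi;

  x := BASE(u);  y := BASE(w);  S := ∅;
(1) while x ≠ y do
      if d[x] > d[y] then Mark(x, a');  x := BASE(prop[x]⁻)
                     else Mark(y, a);   y := BASE(prop[y]⁻) fi
    od;
(2) while x ≠ s and rescap(prop[x]) > 1 do
      Mark(x, a);  x := BASE(prop[x]⁻)
    od;
  Mark(x, a);
  merge the cells of the nodes in S into one cell with leader x.
```

Paths are recovered from the labels by $path(x,x)=(x)$ and, for $y\ne x$, by

$$
path(x,y)=
\begin{cases}
path(x,u)\circ prop[y] & \text{if } prop[y]=uy,\\[2pt]
path(x,u)\circ petal[y]\circ[path(y',w)]' & \text{if } petal[y]=uw'.
\end{cases}
$$

Only an unlabeled node can receive a value of $d$, a prop or a petal. Hence a path which this rule has once defined never changes.

**Theorem 3.1** (Theorem 17.1 of [5]). *Let $N$ be a balanced network. For every order of the scans, BNS terminates, and then the following hold:*

*(a) For every strictly reachable node $v$, $path(s,v)$ is a simple valid $sv$-path of length $d[v]$.*

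*(b) If $v$ or $v'$ is strictly reachable, then the cell containing $v$ is a blossom, and $BASE(v)$ is its base.*

Section 4 checks the paths which the search constructs. Section 5 shows that it overlooks nothing.

## 4. PATH EXPANSION

A cell is a **bud** if it is a pair $\{b,b'\}$ with only its leader $b$ labeled. It is **full** if all of its nodes are labeled.

For a current leader $c\ne s$, we call $prop[c]$ a **tree arc** and $BASE(prop[c]^-)$ the **parent** of $c$. For leaders $b$ and $c$, we write $b\le c$ if $b$ is an ancestor of $c$ or equals $c$, and $b<c$ if moreover $b\neq c$. For any labeled node $v$, the notation $b\le v$ means $b\le BASE(v)$.

We shall prove that the following statements hold between scans.

- **(I0)** The parent relation makes the leaders a tree with root $s$.
- **(I1)** Every cell is a bud or full. If $b\neq s$ leads a full cell, then $rescap(prop[b])=1$.
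- **(I2)** If $v$ is labeled and $b\le v$, then $path(b,v)$ is a simple valid $bv$-path of length $d[v]-d[b]$. Its nodes are labeled, and it changes cells only along tree arcs.

By (I2), $path(b,v)$ descends the tree. So it meets only cells whose leaders $c$ satisfy $b\le c\le v$.

Suppose that (I0)–(I2) hold when $Shrink(a)$ is called for $a=uw'$. *Neither $a$ nor $a'$ is a prop:* the arc $a$ has not been scanned before, and $a'$ is excluded by the test preceding the call.

A leader $c$ with parent $b$ satisfies $d[c]=d[prop[c]^-]+1>d[b]$, by (I2). Hence loop (1) never moves one of $x,y$ when it is an ancestor of the other, and it stops at their nearest common ancestor. From there, loop (2) climbs to the first leader $z$ with $z=s$ or $rescap(prop[z])=1$. Thus $S$ consists of the tree paths from $z$ to $BASE(u)$ and to $BASE(w)$. The condition of loop (2) and (I1) give, for every leader $c$:

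$$
\text{if } z<c,\ c\le u \text{ and } c\le w,\text{ then } rescap(prop[c])>1 \text{ and } c \text{ leads a bud.}\tag{$*$}
$$

In $(*)$ and in the next lemma, labels and cells are those at the start of the call.

**Lemma 4.1.** *Let $b,y$ be leaders with $b\le z\le y\le w$, where $y\ne z$ or $z$ leads a bud. Then*

$$R=path(b,u)\circ a\circ[path(y,w)]'$$

*is a simple valid $by'$-path. If $y\neq z$, then $R\circ prop[y]'$ is valid as well. The same statements hold with $(a,u,w)$ replaced by $(a',w,u)$.*

*Proof.* Put $P=path(b,u)$ and $Q=path(y,w)$. If both paths meet the cell of a leader $c$, then $y\le c$, $c\le u$ and $c\le w$. By $(*)$ and the assumption on $y$, *every cell met by both $P$ and $Q$ is a bud.*

A common node $x$ of $P$ and $Q'$ would give two labeled nodes $x,x'$ in such a cell. So $R$ is simple.

Both $P$ and $Q'$ are valid. A complementary pair on $R$ which is contained in neither of them yields an arc $e$ common to $P\circ a$ and $Q\circ a'$. The tail of $e$ is on both $P$ and $Q$, and hence in a bud. As $a\neq a'$, the arc $e$ lies on $P$ or on $Q$. It therefore joins two different labeled nodes, so it leaves the bud and is a tree arc $prop[c]$ by (I2). Thus $e$ is neither $a$ nor $a'$, and it lies on both $P$ and $Q$. Now $y<c$, $c\le u$ and $c\le w$, and $(*)$ gives $rescap(e)>1$. So $R$ is valid.

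Let $y\ne z$. The arc $prop[y]$ is not $a$. It is not on $Q'$ either, because $Q'$ avoids the cell of the parent of $y$. If it is on $P$, then $y\le u$, and $rescap(prop[y])>1$ by $(*)$. Hence $R\circ prop[y]'$ is valid.

All facts used are symmetric in $(a,u,w)$ and $(a',w,u)$. ■

**Lemma 4.2.** *Statements (I0)–(I2) hold initially and after every scan. Every prop which is no longer a tree arc is bicursal and lies inside a full cell.*

*Proof.* Initially there is just the bud $\{s,s'\}$.

A growth step along $a=uv$ adds the leaf $v$, which leads a bud. The path $path(v,v)$ is trivial. For $b\le u$ we have $path(b,v)=path(b,u)\circ a$. This satisfies (I2), since $a$ is a tree arc and neither $v$ nor $v'$ lies on $path(b,u)$.

A shrinking step contracts the subtree $S$ into its top node $z$, and labels the missing node of each bud involved. So the new cell is full, (I0) persists, and (I1) follows from the choice of $z$. The old paths still satisfy (I2), because an arc ceases to be a tree arc only when its ends come to lie in one cell.

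Let $y'$ be newly labeled, so that $y$ led a bud. Either $petal[y']=a$ and $z\le y\le w$, or $petal[y']=a'$ and $z\le y\le u$. By symmetry, assume the former. We must check (I2) for $y'$ and every $b\le z$. Here $path(b,y')$ is the path $R$ of Lemma 4.1, so it is simple and valid. Its length is

$$(d[u]-d[b])+1+(d[w]-d[y])=d[y']-d[b].$$

Up to $u$ it is an old path, and from $u$ on it stays in the new full cell. This proves (I2).

The arcs which cease to be tree arcs are the $prop[y]$ with $y\in S\setminus\{z\}$. They lie inside the new cell. Each is accessible as the last arc of $path(s,y)$, and its complement is accessible by Lemma 4.1 with $b=s$. ■

In particular, every call of $Shrink$ ends. No arc is scanned twice, so BNS terminates.

## 5. THE FINAL CELLS

From now on, cells and tree arcs are those at termination. Every arc with a labeled tail has been scanned.

**Lemma 5.1.** *Let $a=uv$ be an arc such that $u$ and $v'$ are labeled. Then $a$ or $a'$ is a tree arc, or $a$ lies inside a full cell.*

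*Proof.* If $a$ or $a'$ is a prop, this follows from Lemma 4.2. Otherwise it suffices to show that $Shrink$ was called for one of the two arcs. Suppose it was not. Both $a$ and $a'=v'u'$ were scanned, and by symmetry we may assume that $a'$ came first.

At the scan of $a$, the node $v'$ was therefore labeled. The only possible reason for not shrinking is $prop[u]=\bar a=vu$. When this prop was assigned, *$v$ was labeled and $u'$ was not.* In particular, $u$ was the first of $u,u'$ to be labeled.

At the scan of $a'$, one of $u,u'$ was labeled, since $a'$ did not become a prop. Hence $u$ was labeled, and the only possible reason for not shrinking is $prop[v']=\overline{a'}=u'v'$. When this prop was assigned, *$u'$ was labeled and $v$ was not.*

Labels are never removed, so the two statements in italics contradict each other. ■

If an arc enters a full cell, the complement of its head is labeled. So Lemma 5.1 has the following consequence.

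> $(**)$ An arc with a labeled tail which enters a full cell is the prop of the leader of that cell or the complement of a tree arc.

**Lemma 5.2.** *A valid path starting at $s$ contains neither an unlabeled node nor the complement of a tree arc.*

*Proof.* Otherwise, let $a=uv$ be the first arc of the path which has an unlabeled head or is the complement of a tree arc. Then $u$ is labeled. After the scan of $a$, one of $v,v'$ is labeled. So if $v$ is unlabeled, Lemma 5.1 applies, and its only possible alternative is that $a'$ is a tree arc. In either case, then, $a'=prop[b]$ for a leader $b\ne s$.

Since $b'=u$ is labeled, the cell of $b$ is full, and $rescap(a')=1$ by (I1). This cell contains $u$ but not $s$, so the path has entered it before traversing $a$. By $(**)$ and the choice of $a$, it did so along $prop[b]=a'$. Hence the path is not valid. ■

*Proof of Theorem 3.1.* By (I2) and Lemma 5.2, the labeled nodes are exactly the strictly reachable nodes. Assertion (a) is now (I2) with $b=s$. Moreover, the cells and the blossoms partition the same set of nodes.

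Each cell was assembled from pairs $\{v,v'\}$ by merging along props, and these props are bicursal by Lemma 4.2. So every cell lies in a blossom. Conversely, let $a=uv$ be bicursal. By Lemma 5.2, the nodes $u$ and $v'$ are labeled, and neither $a$ nor $a'$ is a tree arc. By Lemma 5.1, the arc $a$ lies inside a cell. Hence the cells are the blossoms.

Finally, let an accessible arc enter the cell with leader $b$. Both of its ends are labeled. If the cell is a bud, the head must be $b$. If the cell is full, the arc is $prop[b]$ by $(**)$ and Lemma 5.2. As $s$ leads its own cell, every leader is the base of its blossom. This proves (b). ■

As an example, take the arcs $(s,1)$, $(1,2)$, $(2,3)$, $(2,4)$, $(3,4')$ and their complements. Let $(1,2)$ and $(2',1')$ have residual capacity two, and all other arcs capacity one. The breadth first search labels $1,2,3,4$ by growth steps and then shrinks at $(3,4')$. Loop (1) stops at node $2$, and loop (2) goes on to $z=1$. For $b=s$ and $y=1$, the paths of Lemma 4.1 are $P=(s,1,2,3)$ and $Q=(1,2,4)$. They share two buds and the arc of capacity two, and they give

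$$path(s,1')=(s,1,2,3,4',2',1').$$

The arc $(1',s')$ is the complement of the only remaining tree arc, so it is inaccessible by Lemma 5.2. The blossoms are $\{s,s'\}$ with base $s$, and the set of all other nodes with base $1$.

**Remark 5.3.** The paths built in Section 4 repeat no arc, so nothing changes if repeated arcs are forbidden. The proof in [5] appears to forbid, in addition, that a path contain an arc together with its reverse. This does not affect (a), whose paths are simple. Assertion (b) also persists, provided that the blossoms so defined have bases, as the statement in [5] presupposes.

To see this, note that no new arc becomes accessible. So we need only check that $y$ and the tail $p$ of $e=prop[y]$ lie in one blossom whenever $e$ ceases to be a tree arc. Our witness for the accessibility of $e'$ was $R\circ e'$ with $R$ simple. It is still allowed unless $R$ ends with the reverse $p'y'$ of $e'$. In that case both $py$ and $p'y'$ are accessible. If $p$ were outside the blossom of $y$, these arcs would enter that blossom at two different nodes, and it would have no base.

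## SUMMARY

During the search it suffices to know that the stored paths are valid and descend the tree of cells, and that the tree arc into a full cell has capacity one. At termination, the first-arc argument of Lemma 5.2 identifies the strictly reachable nodes, the blossoms and their bases. The arcs skipped by the algorithm are examined only once, in Lemma 5.1. The procedure is that of [5], so its running time and its applications to factor problems are unchanged.
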